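# Competitive Online Strategies for Energy Harvesting Networks Without a Controller: How Much Storage Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slotted multi-hop network is considered in which transmitters and receivers run on harvested energy, energy and data arrive arbitrarily, and there is no controller. The nodes share a clock, but a node whose radio is off cannot be reached, and all listening and signalling is paid for from the batteries. The benchmark is the centralized offline optimum with batteries and buffers of size $C$. Fix any network with static channels, bounded powers and rates, and loop-free routes, and any $r>1$. For every $T\ge2$, a deterministic distributed algorithm with storage $O(C+C\log T/\log C)$ is shown to deliver, by every time $t$, a fraction $1/r$ of the offline optimum, less $t/T$ and a constant of the order of the storage. With shared randomness that is independent of the arrivals, storage $O(C+C\log T/\log(C\log T))$ gives the same guarantee in expectation. Both orders are optimal whenever some flow has to cross a link with two harvesting ends. If no link has two harvesting ends, or if a controller is available, storage $O(C)$ suffices. The implied constants depend on the network and on $r$.

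## I. INTRODUCTION

When both ends of a link harvest energy, data moves only while both radios are on. Satpathi, Nagda and Vaze [1] solved the offline transmission time problem for such a link with infinite batteries, and gave an optimal $2$-competitive online algorithm. For finite batteries they bounded the expected competitive ratio under i.i.d. arrivals with a known distribution. All their decisions are taken by a centralized controller, and they left operation without one as an open problem.

The difficulty is circular. Two nodes can agree on when to be on only while both are already on, and each attempt to find the other uses up energy that was meant for data. In a network, a relay faces this problem with several neighbours at once, whose harvesting rates may differ by orders of magnitude and change without warning.

Earlier work deals with it through statistical assumptions. For one link, [2] obtains half of an upper bound on the throughput with unit batteries and Bernoulli arrivals, and [3] obtains asymptotically optimal throughput with large batteries and stationary arrivals of known statistics. A Markov model with periodic synchronization is used in [4], and charging time distributions are learned in [5]. EconCast [6] pays for listening and converges to the oracle broadcast throughput of a clique with constant power budgets.

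Another line of work controls general networks without knowing any statistics. It includes backpressure [7], its energy harvesting version for i.i.d. and Markov inputs [8], and guarantees for arbitrary traffic [9]–[11]. These algorithms read the current queue or battery levels of other nodes in every slot, free of charge, which is not possible when those nodes are asleep. We know of no published guarantee for multi-hop networks with both arbitrary energy arrivals and unreachable sleeping nodes.

In this paper, we show that the controller can be replaced by storage, and we find how much is needed. We allow several flows, multipath routing, interference, power control, and arbitrary arrivals of energy and data. With finite batteries, the worst-case ratio of finish times is unbounded [1], so we compare the amounts of data delivered by each time. We tolerate a loss of one packet per $T$ slots, which is at most one packet over a horizon of $T$ slots. Our lower bounds show that some such tolerance is unavoidable.

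Call a link *dual* if both of its ends harvest. For a fixed network and any fixed ratio $r>1$, the storage needed against an offline optimum with storage $C$ is as follows.

| Setting | Storage |
|---|---|
| Controller available, or no dual link | $O(C)$ |
| Some flow must cross a dual link, shared randomness | $\Theta\big(C+C\log T/\log(C\log T)\big)$ |
| Some flow must cross a dual link, deterministic | $\Theta\big(C+C\log T/\log C\big)$ |

The upper bounds in the last two rows hold for every network in our model. The order is the same for $r=1.01$ as for $r=100$, so near-optimality costs only a constant factor more storage than any bounded ratio. For constant $C$, the controller is worth storage of order $\log T$, and shared randomness saves a factor of order $\log\log T$.

The main new ingredient is a wake-up rule that uses no information about other nodes. Each node saves a small part of its harvest in an account, and wakes whenever the account exceeds a public threshold that varies with time. We prove that *every* offline schedule can be delayed, with bounded backlog and small loss, so that it uses each link only when both ends are awake under this rule. A backpressure rule among the awake nodes then competes with the delayed schedule.

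Three ideas are borrowed. Wake-up rates that grow exponentially with stored energy appear in [6]. The nested ranks behind our thresholds are those of skip lists [12]. The scheduling rule and its quadratic potential follow [7], [8], and the comparison with an optimum that has smaller buffers follows [9], [10].

Finally, we prove the matching lower bounds. They hold even if every node that is on is told the entire history of the network. Thus the extra storage is needed because a sleeping node cannot be woken, and it would still be needed if battery states could be read for free by nodes that are on.

## II. SYSTEM MODEL

Time is slotted, and every node knows the slot number. There are finitely many nodes. Each is either *harvesting* or *powered*, and powered nodes have unlimited energy. An undirected graph specifies which nodes are neighbours.

There are finitely many flows. A flow has a source, a destination, and an acyclic set of directed links between neighbours, each lying on a route from the source to the destination. Links of different flows are regarded as different. A flow has a *source buffer* at its source and a *relay buffer* at each intermediate node. Let $L$ be the total number of links, and $m$ the largest number of links on a route. A dual link is a *bottleneck* if every route of its flow uses it.

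A *transmission* is a triple $\tau=(\ell,p,b)$ with $p,b\in[1,M]$, where $M$ is a constant. In one slot it moves $b$ packets across link $\ell$, at a cost of $p$ energy units to the sender and one unit to the receiver. Data is divisible. A *configuration* is a set of transmissions, on distinct links, that can be carried out in the same slot. The family of configurations does not change with time, and satisfies the following properties.

- **P1)** Every subset of a configuration is a configuration. Every link has a one-element configuration with $b=1$.
- **P2)** For each set of links, the allowed vectors of values $(p,b)$ form a compact set.
- **P3)** The union of two configurations is a configuration if no node used by one is equal or adjacent to a node used by the other.

These cover half-duplex constraints and interference between neighbours. If all nodes are neighbours, P3 is vacuous, and SINR constraints are covered too. The slotted link of [1] with rate function $g$, with its nonzero powers confined to $[1,M]$, is the case of one dual link with $1\le b\le g(p)/g(1)$.

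A system has *storage* $C$ if each battery and each buffer has capacity $C$. All start empty. At the start of each slot, arbitrary amounts of energy arrive at the batteries and arbitrary amounts of data at the source buffers, and whatever does not fit is dropped. Relays never drop data. Unrolling the recursion for the stored amount shows that a battery or source buffer with arrivals $a_i$ supports withdrawals $e_i$ if and only if, for all $s\le t$,

$$
\sum_{i=1}^t e_i\le\sum_{i=1}^t a_i,\qquad \sum_{i=s}^t e_i\le C+\sum_{i=s+1}^t a_i. \tag{1}
$$

Let $B_{\rm off}(t)$ be the largest total number of packets that can be delivered by time $t$ with storage $C$, by a controller that knows all arrivals in advance.

In a *distributed online algorithm*, each node decides from its own observations whether to be on. Being on costs at least one unit per slot, and listening costs exactly one. Both ends of a transmission must be on. A node may send one control bit in place of data, at cost at most $M$. If it is the only sender in that slot, all its neighbours that are on receive the bit. A node that is off observes only its own arrivals. Local computation is free, and control messages do not count as delivered data. A *randomized* algorithm also has a random string that is known to all nodes and is independent of the arrivals.

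Let $B_{\rm on}(t)$ be the number of packets delivered by time $t$ by an algorithm with storage $K\ge C$. The algorithm is *$(r,T)$-competitive* if there is a constant $c$ such that, for all arrival sequences and all $t$,

$$
\mathbf E[B_{\rm on}(t)]\ \ge\ \frac{B_{\rm off}(t)}{r}-\frac tT-c. \tag{2}
$$

Our objective is to find the least storage for which (2) can be achieved. Throughout, $C\ge M+1$, $T\ge2$, and logarithms are to base $2$. Implied constants depend only on the network and on $r$.

## III. DISTRIBUTED ONLINE ALGORITHM

In this section, we describe an algorithm $\mathsf{DON}$ and show that it is feasible.

*Idea:* Time is divided into frames, and each frame has a public rank. High ranks are rare. A node with little saved energy wakes only in frames of high rank, and a richer node wakes in those frames and in more. The wake-up times of different nodes are therefore nested. The nodes that are awake exchange their states and then hold one long data session, which makes the cost of finding each other negligible.

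### A. Parameters

Fix $r>1$, and put

$$
\eta=\frac{1-1/r}{28M^2m},\qquad \xi=12M^2\eta .
$$

There are three versions of $\mathsf{DON}$.

- **Deterministic.** Let $R=\lceil\max\{1/\eta,\,C^{1/4}\}\rceil$ and $\sigma=R^4+1$.
- **Randomized.** Let $R=\lceil\max\{1/\eta,\,(C\log T)^{1/4}\}\rceil$ and $\sigma=C+1$.
- **Flat**, for networks with no dual link. Let $\sigma=C+1$.

In the first two versions, let $n=\lceil\log_R T\rceil+5$ and $W=R^3$. In the flat version, let $n=0$ and $W=2\sigma$.

Frame $f=1,2,\dots$ has a rank $\nu_f\in\{0,\dots,n\}$. In the deterministic version, $\nu_f$ is the largest $k\le n$ such that $R^k$ divides $f$. In the randomized version, the ranks are i.i.d. with $P[\nu_f\ge k]=R^{-k}$ for $0\le k\le n$. In the flat version, all ranks are $0$. Define

$$
\theta_f=\sigma(n+1-\nu_f),\qquad Z=\sigma(n+2).
$$

A frame has $J=h+H$ slots, of which the first $h$ are for control and the rest are for data. The number $h$ is fixed in Step 2 below, and depends only on the network and $\eta$. Put

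$$
\kappa=\frac{\eta}{Mh},\quad H=\Big\lceil\frac{h+LW/\kappa}{\eta}\Big\rceil,\quad Q=C+ML\Big(J+\frac{Z+W}{\kappa}\Big),\quad K'=\frac Q\eta . \tag{3}
$$

The algorithm uses storage $K=4K'=O(Z+W)$.

### B. Accounts and scores

Each harvesting node keeps a *wake account* and an *energy account*. The wake account is measured in *tokens* of $Mh$ energy units, and has capacity $Z$ tokens. The energy account has capacity $K'$. Each source keeps a *packet account* of capacity $K'$, and each relay buffer is used only up to $K'$. All start empty.

Arrivals are credited at the start of the following frame. If node $v$ harvested $\alpha$ units in frame $f-1$, then in frame $f$ its wake account receives $w_v(f)=\kappa\alpha$ tokens, worth $\eta\alpha$ units, and its energy account receives $(1-\eta)\alpha$ units. Packet arrivals are credited in full. Credit in excess of a capacity is discarded.

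By a *store* we mean an energy account, a packet account or a relay buffer. For a store $j$, let the *deficit* $d_j\in[0,K']$ be $K'$ minus its content after crediting. Let $\tilde d_j$ be $d_j$ rounded down to a multiple of $\eta K'$. Give energy accounts weight $\omega_j=M$, and the other stores weight $\omega_j=1$.

Let $c_j(\tau)$ be the amount that transmission $\tau$ takes from store $j$, so that $c_j(\tau)=-b$ for a receiving relay buffer. Let $\rho(\tau)=b$ if $\tau$ enters the destination of its flow, and $\rho(\tau)=0$ otherwise. The *score* of $\tau$ is

$$
s(\tau)=\rho(\tau)-\sum_j\omega_j c_j(\tau)\frac{\tilde d_j}{K'}-\xi . \tag{4}
$$

Since $\tau$ involves at most two energy accounts and two data stores, and at most one term of (4) is positive,

$$
\sum_j\omega_j|c_j(\tau)|\le4M^2,\qquad s(\tau)\le M. \tag{5}
$$

We extend $c_j$, $\rho$ and $s$ linearly to weighted collections $y$ of transmissions, and write $|y|$ for the total weight.

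### C. Algorithm $\mathsf{DON}$

In frame $f$, after crediting, the nodes do the following.

*Step 1 (WAKE):* A harvesting node is *awake* if its wake account holds at least $\theta_f$ tokens, and in that case it pays one token. Otherwise it stays off for the whole frame. Powered nodes are always awake.

*Step 2 (SHARE):* Each awake node starts a table that contains its identity and the values $\tilde d_j$ of its own stores. The nodes take turns, in a fixed order and in fixed blocks of slots, to broadcast their tables, and awake neighbours merge what they hear. This is repeated as many times as there are nodes. Each $\tilde d_j$ takes at most $1+1/\eta$ values, so the total length $h$ depends only on the network and $\eta$. The cost to a node is at most one token. At the end, every awake node knows the entries of its connected component in the graph of awake nodes.

*Step 3 (SEND):* Each component selects a configuration of maximum score on its own nodes, using only transmissions of positive score and a fixed rule for ties. It repeats this configuration in all $H$ data slots. Nodes that are not used turn off.

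Let $A_f$ be the union of the selected configurations. By P1–P3, it exists, it is a configuration, and it has maximum score among all configurations on the awake nodes. In particular, $s(A_f)\ge0$.

**Lemma 1.** $\mathsf{DON}$ is feasible with storage $K=4K'$.

*Proof.* The wake account is never overdrawn, because $\theta_f\ge\sigma\ge1$.

Consider $\tau=(\ell,p,b)\in A_f$. Let $v^-$ be $d_j/K'$ for the data store that $\tau$ draws from. Let $v^+$ be the same quantity for the receiving buffer, with $v^+=1$ at a destination. By (5), rounding changes the score by at most $4M^2\eta$. Hence $s(\tau)>0$ gives

$$
b(v^+-v^-)-M\sum_{j\text{ energy}}c_j(\tau)\frac{d_j}{K'}\ \ge\ 8M^2\eta .
$$

The first term is at most $M$, so every energy account used by $\tau$ has $d_j/K'\le1-8M\eta$. Also, $v^+-v^-\ge8M\eta$. Thus every store that $\tau$ draws from holds at least $\eta K'=Q$, and the receiving buffer has room for at least $Q$. In one frame, at most $MLH\le Q$ is taken from or added to any store. So no store is overdrawn, and no relay buffer overflows.

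It remains to check (1), with capacity $K$, for the physical batteries and source buffers. The first inequality holds because only past arrivals are credited. For the second, note that the accounts attached to one battery or source buffer have total capacity at most $K'+MhZ\le2K'$. Let slots $s\le t$ lie in frames $f\le f'$. At most $2K'$ is spent in frame $f$. The amount spent in frames $f+1,\dots,f'$ is at most $2K'$ plus the arrivals in frames $f+1,\dots,f'-1$, and those frames lie within slots $s+1,\dots,t$. ∎

## IV. COMPETITIVE ANALYSIS

Fix the arrivals and a time $t$, and let $F=\lfloor t/J\rfloor$. Fix an offline schedule that delivers $B_{\rm off}(t)$ packets by time $t$, and let $X$ be the number of its transmissions. Each transmission carries at least one packet. Each packet that leaves a source crosses at most $m$ links, and is either delivered or held in one of at most $L$ relay buffers. Hence

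$$
X\le m\,(B_{\rm off}(t)+LC). \tag{6}
$$

We say that the offline transmissions of frame $f-1$ are *offered* in frame $f$. We regard each of them as $\kappa$ tokens of a divisible fluid that remembers its triple $(\ell,p,b)$. A frame is *good* for a link if both ends of the link are awake in it. We first move almost all the offered fluid to good frames, and then compare $\mathsf{DON}$ with the resulting schedule.

### A. Delaying the offline schedule

Fix a link, and let $u(f)$ be the amount of fluid offered on it in frame $f$. Every transmission costs each end at least one unit. So, by (1), for each harvesting end $v$ and each interval $I$ of frames,

$$
\sum_{f\in I}u(f)\le\sum_{f\in I}w_v(f)+\kappa C\le\sum_{f\in I}w_v(f)+C. \tag{7}
$$

For the analysis only, give the link a *shadow account* that obeys the same rule as a wake account. It starts empty, has capacity $Z$, and is credited with $u(f)$. Let $q(f)$ be its level after crediting. If $q(f)\ge\theta_f$, it pays one token, and we call frame $f$ a *release*. If $q(f)\ge\theta_f+\sigma$, we call $f$ a *meeting*. Every meeting is a release.

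The nodes do not know the shadow account. The next lemma shows that their own accounts nevertheless cannot fall far below it.

**Lemma 2.** Every meeting is a good frame.

*Proof.* Let $z$ be the level of the wake account of a harvesting end $v$. Put $\delta(0)=0$ and $\delta(f)=(\delta(f-1)+u(f)-w_v(f))^+$. By (7), $\delta(f)\le C$. We show by induction that $q-z\le\delta(f)+1$ in frame $f$, both after crediting and after payment.

Both accounts start empty and are clipped at the same level $Z$. So, after crediting,

$$
q-z\le\big(\delta(f-1)+1+u(f)-w_v(f)\big)^+\le\delta(f)+1 .
$$

Payment increases $q-z$ only if the node pays and the shadow account does not. In that case $z\ge\theta_f>q$ before payment, so $q-z<1$ after it. This completes the induction.

At a meeting, therefore, $z\ge q(f)-C-1\ge q(f)-\sigma\ge\theta_f$, and $v$ is awake. ∎

Lemma 3 is the key step. It shows that meetings are frequent enough to carry nearly all the offered fluid.

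**Lemma 3.** The fluid offered on a link can be disposed of in three ways. It is *prompt* if it leaves in the frame in which it is offered, and that frame is good. It is *delayed* if it passes through a backlog and leaves in a good frame. It is *lost* if it is written off in some frame. This can be done so that

(a) at most $W$ tokens of delayed fluid leave in each frame;

(b) at most $Z+W$ tokens are pending at the end of each frame;

(c) with $U=\sum_{f\le F}u(f)$, the expected amount lost in frames $1,\dots,F$ is at most $2\eta U+F/T$.

*Proof.* Consider first the flat version, where the link has at most one harvesting end. Declare all fluid offered in good frames to be prompt. During a run of frames that are not good, the wake account of the harvesting end stays below $\sigma$, makes no payment, and is not clipped. It therefore receives less than $\sigma$ tokens. By (7), less than $\sigma+C\le W$ tokens are offered during the run. They are delayed until the next good frame, and nothing is lost.

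In the other two versions, we use the shadow account and a *bay* of capacity $W$. In each frame, we do the following in order.

1. Pour the offered fluid into the shadow account. Any overflow is prompt, and is taken in equal proportion from the transmissions offered in this frame.
2. At a release, move the token that is paid to the bay. If the bay already holds $W$ tokens, this token is lost.
3. At a meeting, empty the bay. Its content leaves as delayed fluid.

An overflow implies $q(f)=Z\ge\theta_f+\sigma$, so it occurs only at meetings. By Lemma 2, prompt and delayed fluid leaves in good frames. Properties (a) and (b) are immediate.

For (c), call a sequence of $W$ consecutive releases within frames $1,\dots,F$ a *bad window* if none of them is a meeting. Each lost token is immediately preceded by its own bad window, so it is enough to count bad windows. The total number of releases is at most $U$.

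Put $k(f)=n+1-\lfloor q(f)/\sigma\rfloor\ge-1$. Then

$$
f\text{ is a release}\iff\nu_f\ge k(f),\qquad f\text{ is a meeting}\iff\nu_f\ge k(f)+1. \tag{8}
$$

The expected number of frames of rank at least $n-2$ is at most $FR^{2-n}$, and each belongs to at most $W=R^3$ windows. Such windows contribute at most $FR^{5-n}\le F/T$. From now on we count only the bad windows in which all ranks are at most $n-3$.

*Case 1: randomized ranks.* The value $k(f)$ is determined by the ranks of earlier frames. Condition on those ranks, and on $f$ being a release. If $k(f)\le n-1$, then by (8), $f$ is a meeting with probability at least $1/R$. So, whatever the past, the next release has probability at most $1-1/R$ of being a non-meeting of rank at most $n-3$. Given that the $i$-th release occurs by frame $F$, it therefore starts a counted window with probability at most $(1-1/R)^{W-1}\le e^{-R}\le1/R$. Summing over $i$, the expected count is at most $U/R$.

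*Case 2: deterministic ranks.* Divide the frames into *epochs*. An epoch that starts in frame $f_0$ continues as long as $|q(f)-q(f_0)|<\sigma$. The total variation of $q$ is at most the sum of all credits and payments, which is at most $2U$. Hence there are at most $2U/\sigma$ boundaries between epochs, and at most $2UW/\sigma\le2U/R$ windows cross a boundary.

We claim that no counted window lies inside an epoch. Throughout the epoch, $|k(f)-k(f_0)|\le1$. Let $k_0=\max\{k(f_0)-1,0\}$. By (8), every release in the window has rank at least $k_0$. So $k_0\le n-3$, and the window consists of $R^3$ distinct multiples of $R^{k_0}$. Between the first and the last of them, inclusive, there is a multiple $f$ of $R^{k_0+3}$. It satisfies $\nu_f\ge k_0+3\ge k(f)+1$. Thus $f$ is a meeting, and, being a release, it belongs to the window. This is a contradiction.

In both cases the count is at most $2U/R\le2\eta U$, which proves (c). ∎

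### B. Following the delayed schedule

Apply Lemma 3 to every link. Let $\Lambda$ be the total amount of lost fluid divided by $\kappa$, that is, the number of lost transmissions. By (c),

$$
\mathbf E[\Lambda]\le2\eta X+\frac{LF}{\kappa T}. \tag{9}
$$

Different links are delayed by different amounts, so the delayed schedule need not be feasible. The next lemma uses only that its violations are bounded.

**Lemma 4.** For every realization of the ranks,

$$
B_{\rm on}(t)\ \ge\ (1-2\eta)B_{\rm off}(t)-2\xi X-M\Lambda-O(K).
$$

*Proof.* Let $y_f$ be the weighted collection of all transmissions that leave in frame $f$, whether prompt, delayed or lost, with every weight multiplied by $\gamma=1-2\eta$. Let $\Lambda_f$ be the number lost in frame $f$.

*Scores.* The prompt part of each of the $J$ offered slots is a convex combination of subsets of a configuration, and these subsets use only awake nodes. Its score is therefore at most $s(A_f)$. The delayed part has weight at most $LW/\kappa$, and each of its transmissions is by itself a configuration on awake nodes. By (3), $\gamma(J+LW/\kappa)\le\gamma(1+\eta)H\le H$. Using $s(A_f)\ge0$ and (5), we get

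$$
s(y_f)\le H\,s(A_f)+M\Lambda_f . \tag{10}
$$

*Reference deficits.* For each store $j$, define $d_j^*$, initially $0$, as follows. During frame $f$, it increases by $c_j(y_f)$. When an account is credited with an amount $a$, its reference deficit becomes $(d_j^*-a)^+$, just as its true deficit becomes $(d_j-a)^+$. For a relay buffer there is no crediting, and $d_j^*$ may be negative.

We claim that $|d_j^*|\le Q$ at the start of each frame, after crediting. By Lemma 3(b), the pending transmissions account for at most $Q_0=ML(Z+W)/\kappa$ of any store.

For a relay buffer, the cumulative net offline withdrawal lies in $[-C,0]$. Hence $|d_j^*|\le C+Q_0$.

For an account, $d_j^*$ in frame $f$ is the maximum, over $f'\le f$, of $\sum_{i=f'}^{f-1}c_j(y_i)$ minus the credits of frames $f'+1,\dots,f$. Fluid pending before frame $f'$ contributes at most $Q_0$ to the sum, and fluid offered in frame $f'$ at most $MLJ$. By (1) and $\gamma\le1-\eta$, fluid offered later contributes at most $C$ plus the credits. Hence $0\le d_j^*\le Q_0+MLJ+C=Q$.

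*Potential.* Let $x_j=(d_j-d_j^*)^+$ for an account and $x_j=d_j-d_j^*$ for a relay buffer. Then $|x_j-d_j|\le Q$. Define

$$
\Psi=\sum_j\frac{\omega_jx_j^2}{2K'} .
$$

Initially $\Psi=O(K)$. Crediting does not increase $\Psi$, because $(d-a)^+-(d^*-a)^+\le(d-d^*)^+$.

During frame $f$, the difference $d_j-d_j^*$ changes by $e_j=Hc_j(A_f)-c_j(y_f)$. Each of these two terms is at most $Q$ in absolute value. For both kinds of store, $x_j^2$ increases by at most $2x_je_j+e_j^2$. Moreover,

$$
|x_j+e_j/2-\tilde d_j|\le Q+Q+\eta K'=3\eta K' .
$$

So the increase of $\Psi$ in frame $f$ satisfies

$$
\begin{aligned}
\Delta\Psi&\overset{(a)}{\le}\sum_j\omega_je_j\frac{\tilde d_j}{K'}+\xi\,\big(H|A_f|+|y_f|\big)\\
&\overset{(b)}{=}H\rho(A_f)-\rho(y_f)+s(y_f)-Hs(A_f)+2\xi|y_f|\\
&\overset{(c)}{\le}H\rho(A_f)-\rho(y_f)+M\Lambda_f+2\xi|y_f| ,
\end{aligned}
$$

where $(a)$ uses (5) and $\xi=3\eta\cdot4M^2$, $(b)$ uses (4), and $(c)$ uses (10).

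Now sum over $f\le F$, and use $\Psi\ge0$. We have $\sum_f H\rho(A_f)\le B_{\rm on}(t)$ and $\sum_f|y_f|\le X$. Every offline transmission is represented in some $y_f$, unless it is still pending or belongs to the last $2J$ slots. Hence $\sum_f\rho(y_f)\ge\gamma B_{\rm off}(t)-2Q$, and the lemma follows. ∎

**Theorem 1.** For every network satisfying P1–P3 and every $r>1$, there is an $(r,T)$-competitive online algorithm, with $c=O(K)$ in (2), in each of the following cases.

1. The algorithm is distributed and deterministic, and $K=O\big(C+C\log T/\log C\big)$.
2. The algorithm is distributed and randomized, and $K=O\big(C+C\log T/\log(C\log T)\big)$.
3. The network has no dual link, the algorithm is distributed and deterministic, and $K=O(C)$.
4. The algorithm is run by a deterministic controller that sees all current states and can turn nodes on, and $K=O(C)$.

*Proof.* By (3), $J\ge L/(\kappa\eta)\ge ML/\kappa$, so $MLF/\kappa\le t$. Combining Lemma 4 with (9) and (6),

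$$
\begin{aligned}
\mathbf E[B_{\rm on}(t)]&\ge(1-2\eta)B_{\rm off}(t)-26M^2\eta X-\frac tT-O(K)\\
&\ge(1-28M^2m\eta)B_{\rm off}(t)-\frac tT-O(K).
\end{aligned}
$$

By the choice of $\eta$, this is (2). It remains to evaluate $K=O(Z+W)$.

In the deterministic version, $W\le\sigma=O(C)$ and $n=O(1+\log T/\log C)$.

In the randomized version, $\sigma=O(C)$ and $n=O(1+\log T/\log(C\log T))$. Also, $W=O((C\log T)^{3/4})$, which is $O(C\log T/\log(C\log T))$.

In the flat version, $Z+W=O(C)$.

A controller uses the flat parameters, omits Steps 1 and 2, and performs Step 3 on the whole network. Every frame is then good for every link and all fluid is prompt, so Lemma 4 applies with $\Lambda=0$. ∎

*Discussion:* Theorem 1 also bounds finish times, which are the objective in [1]. If the offline optimum delivers $B_0$ packets by some time $t\le T$, the deterministic algorithm delivers $B_0/r-O(K)$ packets by the same time. Suppose instead that $B_{\rm off}(t)/t\to\mu>r/T$ along the arrival sequence. Then $\liminf_t B_{\rm on}(t)/t\ge\mu/r-1/T$. So, as $B_0\to\infty$, the ratio of the online and offline finish times is asymptotically at most $r/(1-r/(\mu T))$. This can be made arbitrarily close to $1$, at the stated cost in storage, without a controller or a model of the arrivals.

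## V. LOWER BOUNDS ON THE STORAGE

In this section, the network has a bottleneck dual link, whose ends we call $a$ and $b$. We give the algorithm more information than the model allows: a node that is on in a slot learns the history of the entire network up to that slot.

The flow of the bottleneck link receives one packet in every slot, and the other flows receive none. Every harvesting node other than $a$ and $b$ receives $M$ units in every slot. Nodes $a$ and $b$ receive energy only in *bursts*. A burst lasts $\beta=(m+1)\lceil C\rceil$ slots, and gives $M$ units per slot to one of the two nodes, its *owner*. We call the other one the *non-owner*.

The input is a sequence of *rounds*. A round contains

$$
S=1+\lceil16M^2rK/C\rceil
$$

disjoint bursts, whose owners alternate. A *contact* is a slot in which $a$ and $b$ are both on.

**Lemma 5.** Let $r\ge1$. Suppose that rounds of at most $T$ slots can be constructed, one after another, so that an algorithm with storage $K$ has at most $2K$ contacts per round in expectation. Then the algorithm is not $(r,T)$-competitive.

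*Proof.* The offline schedule is idle in the last $\lceil C\rceil$ slots of each burst, so that the owner ends with a full battery. In each burst of a round except the first, the non-owner therefore starts with $C$ units. The schedule moves packets one at a time along a fixed route, one link per slot. Each packet takes at most $m$ slots and costs the non-owner at most $M+1$ units. All other nodes can pay from their current arrivals. Thus $\lfloor C/(M+1)\rfloor\ge C/(4M)$ packets are delivered in the burst, and at least $4MrK$ in the round.

Every packet delivered by the algorithm crosses the bottleneck link during a contact. So the algorithm delivers at most $2MK$ packets per round, in expectation and on average over the rounds. Apply (2) at the end of round $N$, where $t/T\le N$, and average over the input if it is random. This gives $2MKN\ge4MKN-N-c$, which fails for large $N$. ∎

By the *quiet continuation* from a given slot, we mean the run of the algorithm in which $a$ and $b$ receive no more energy. In it, each of them is on in at most $K$ slots.

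Both lower bounds rest on the following observation. Suppose that the input follows the quiet continuation for a while, and then a burst begins. The non-owner observes nothing new until it next turns on or receives energy. Until it receives energy, therefore, its first on slot from the start of the burst is the same as in the quiet continuation.

**Theorem 2.** In a network with a bottleneck dual link, every randomized $(r,T)$-competitive distributed algorithm has $K=\Omega\big(C\log T/\log(C\log T)\big)$.

*Proof.* Let $\lambda=\lceil2SK\rceil$. In each round, precede burst $k$, for $k=1,\dots,S$, by a silence whose length is uniform on $\{1,\dots,\beta\lambda^{S+1-k}\}$. All these lengths are independent. A round has at most $4\beta\lambda^S$ slots.

Let *phase* $k$ consist of burst $k$ and, if $k<S$, the silence that follows it. It has at most $2\beta\lambda^{S-k}$ slots. Condition on the random string and on the history up to the start of the silence before burst $k$. This fixes the at most $K$ on slots of the non-owner in the quiet continuation. By the observation above, the non-owner is on during phase $k$ only if one of these slots falls in the phase. Each does so with probability at most $2/\lambda$.

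Thus phase $k$ contains a contact with probability at most $2K/\lambda\le1/S$. It never contains more than $K$ contacts, because the non-owner receives no energy during it. The first silence of the round also contains at most $K$ contacts. So the expected number per round is at most $2K$, and Lemma 5 gives

$$
T<4\beta\lambda^S. \tag{11}
$$

Since $K\ge C$, we have $S=O(K/C)$, and (11) implies $C\log T=O(K\log K)$. If $K\le C\log T$, then $\log K\le\log(C\log T)$ and the theorem follows. Otherwise it is immediate. ∎

A deterministic algorithm can be avoided more cheaply. Its on slots can be predicted, and on average it can afford only $O(C)$ of them per burst.

**Theorem 3.** In a network with a bottleneck dual link, every deterministic $(r,T)$-competitive distributed algorithm has $K=\Omega(C\log T/\log C)$.

*Proof.* Let $V=\lceil1+2C+M\beta\rceil=O(C)$. For one round, we construct nested intervals of slots $I_1\supseteq\dots\supseteq I_S$, of lengths $D_1,\dots,D_S$, where

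$$
D_1=2\beta\,(8V^2)^S .
$$

Burst $k$ occupies the first $\beta$ slots of $I_k$. The round starts with $I_1$ and ends with burst $S$.

Suppose that $I_k$ has been chosen, with $k<S$ and $D_k\ge2\beta$. Consider the quiet continuation after burst $k$. The on slots of the owner of burst $k$ cut the rest of $I_k$ into successive runs of off slots, of lengths $g_1,g_2,\dots\ge0$. These satisfy $\sum_i(g_i+1)=D_k-\beta+1\ge D_k/2$. Since $\sum_i1/(2i^2)<1$, there is an index $i_k$ with

$$
g_{i_k}+1\ge\frac{D_k}{4i_k^2}. \tag{12}
$$

Let $I_{k+1}$ be this run.

We check that the construction can be continued. The $i_k-1$ on slots that precede $I_{k+1}$ actually occur, and they are different slots for different $k$. In one round, $a$ and $b$ together have at most $2K+SM\beta$ units of energy. Since $S\ge K/C$, this gives $\sum_{j\le k}(i_j-1)\le S(V-1)$. Pad the list $i_1,\dots,i_k$ with ones to length $S$. The inequality of arithmetic and geometric means then gives

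$$
\prod_{j\le k}8i_j^2\le(8V^2)^S .
$$

Assume inductively that $D_k\ge D_1/\prod_{j<k}8i_j^2$. Then $D_k/(8i_k^2)\ge2\beta\ge1$, and (12) yields

$$
D_{k+1}\ge\frac{D_k}{4i_k^2}-1\ge\frac{D_k}{8i_k^2}\ge2\beta .
$$

This completes the induction.

The owner of burst $k$ is the non-owner of burst $k+1$. By the observation above, it is off from the start of $I_{k+1}$ until the start of $I_{k+2}$, or until the end of the round if $k+1=S$. So there is no contact from the start of $I_2$ onwards. Before that, the non-owner of the first burst receives no energy, so the round has at most $K$ contacts.

The construction works from any initial state, and can therefore be repeated. Lemma 5 gives $T<D_1$, that is, $\log T=O(S\log C)=O((K/C)\log C)$. ∎

Combining Theorems 1–3 gives the main result.

**Theorem 4.** Fix $r>1$ and a network that satisfies P1–P3 and has a bottleneck dual link. Uniformly in $C\ge M+1$ and $T\ge2$, the least storage $K\ge C$ that admits an $(r,T)$-competitive distributed algorithm is

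$$
\Theta\Big(C+\frac{C\log T}{\log C}\Big)\ \text{ for deterministic algorithms,}\qquad \Theta\Big(C+\frac{C\log T}{\log(C\log T)}\Big)\ \text{ for randomized algorithms.}
$$

*Discussion:* If every flow has a single route, every dual link is a bottleneck. Theorems 1 and 4 then classify all such networks: the storage needed is bounded in $T$ if and only if no link has two harvesting ends. This gives a precise form to the observation in [1] that harvesting at both ends differs from harvesting at one end. Theorem 2 also shows why (2) contains the term $t/T$. An algorithm that met (2) without it would be $(r,T)$-competitive for every $T$, which no finite storage allows when there is a bottleneck dual link.

## VI. CONCLUSIONS

We have shown that an energy harvesting network with arbitrary arrivals can come within any fixed factor $r>1$ of the centralized offline optimum, up to the additive terms in (2), with no controller and with all coordination paid for from harvested energy. The cost is a factor in storage that is at most logarithmic in $T$. We determined its order, with and without shared randomness, for networks with a bottleneck dual link.

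Some limitations remain. Our constants depend on the network, and we have not optimized their dependence on its size or on $r$. Step 3 requires each awake component to solve a maximum-weight scheduling problem. We also assumed static channels, error-free control bits and a common clock. Of these, the clock seems the most important to remove, since nodes with drifting clocks must spend energy just to keep their frames aligned.
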